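# Baselines Select the Policy: A Sharp Threshold for the Oracle Property in RLVR with Log-Linear Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods for reinforcement learning from verifiable rewards (RLVR) subtract a baseline from each reward. All valid baselines give the same expected update, and a consistent value estimator is usually treated as a substitute for the true value function. We show that the baseline can decide which policy is learned, and that consistency is not enough.

We study stochastic gradient ascent on finitely many prompts. The final answer has a separable log-linear law, and the reasoning trace is arbitrary subject to a moment condition. Conditionally on training success, the algorithm that knows the value function follows the maximum-margin path. Another baseline follows this path if and only if its weighted cumulative squared error is $o(\log^2\tau)$, where $\tau$ is the sum of the learning rates. For Gaussian traces and asymptotically deterministic cumulative error, we find the limit law at and above this threshold. Nadaraya–Watson kernel baselines are below the threshold with a single completion per prompt. With Gaussian traces, a constant learning rate and subsampled prompts, their unnormalized version with a growing window is above it. With Gaussian traces and a small learning rate, the test accuracy of REINFORCE can rise to one and return almost to chance while its training accuracy tends to one.

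## 1 Introduction

Large language models are now trained to reason by sampling completions and checking their answers. The underlying algorithm is REINFORCE (Williams, 1992), and many of its variants differ mainly in the baseline. Group relative policy optimization (GRPO; Shao et al., 2024) averages rewards over several completions of a prompt. REINFORCE++ (Hu et al., 2025) averages over a minibatch. Kernelized advantage estimation (KAE; Gong et al., 2026) smooths the rewards of each prompt across training iterations.

The benchmark for these methods is the *oracle* algorithm, whose baseline is the true value function. Gong et al. (2026) bound the mean squared error (MSE) of KAE by $O(N^{-2/3})$ after $N$ rewards. Under a $1/i$ learning rate and a Polyak–Łojasiewicz condition, they show that KAE attains the oracle's upper bound on training suboptimality. Their experiments suggest a stronger effect. With a constant learning rate, the *test* accuracy of single-completion REINFORCE peaks and then declines, while that of KAE keeps improving. They conjecture that gradient variance causes the decline.

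This raises a question that bounds on the training objective do not answer. Many policies solve the training prompts, and they generalize differently. How accurate must a baseline be for training to select the oracle's policy?

We answer this question when the marginal law of the answer is log-linear and separable. Once a prompt is solved, the oracle's advantage vanishes and the reasoning trace stops moving the parameters. Any baseline error keeps that noise active. The useful signal grows only logarithmically, so even a vanishing error can overwhelm it.

Our first three theorems hold on the event that training succeeds.

- Theorem 1 gives a necessary and sufficient condition on the baseline error.
- Theorem 2 identifies the learned policy at and above the threshold, for Gaussian traces and asymptotically deterministic cumulative error. Its law interpolates between the maximum-margin solution and a uniformly random solution.
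- Theorem 3 places the two versions of KAE on opposite sides of the threshold. The negative half assumes Gaussian traces, a constant learning rate, a growing window and subsampled prompts.

Proposition 1 gives conditions under which success has high probability at small learning rates. Theorem 4 and Corollary 2 then prove a rise and fall of test accuracy for Gaussian traces, without conditioning.

### 1.1 Related Work

**Baselines.** The classical role of a baseline is variance reduction (Greensmith et al., 2004). Zhou et al. (2026) establish an oracle property for GRPO and derive the limit law of its suboptimality gap. Xu and Ding (2025) also build baselines from past rewards. Chung et al. (2021) and Mei et al. (2022) show that baselines affect whether natural policy gradient commits to a suboptimal action. For tabular softmax bandits, Liu et al. (2026) show that three natural baselines give different paths to the same limit. Our results concern selection among policies that are all optimal on the training prompts.

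**Implicit bias and gradient noise.** Gradient descent and its stochastic version converge in direction to the maximum-margin solution on separable data (Soudry et al., 2018; Nacson et al., 2019). The closest result in RLVR is due to He et al. (2026). For group updates and a unique correct completion, they prove almost sure convergence to this direction under a sharp margin condition. They also show that solvable prompts can be lost, which is why we condition on success. With a unique correct completion, Mousavi-Hosseini and Erdogdu (2026) obtain nearly minimax rates without a baseline. We use the same kind of answer model, but many traces can accompany a correct answer. This is what makes the baseline matter.

The idea that noisy training samples a random solution goes back to statistical mechanics (Seung et al., 1992). Li et al. (2022) analyze diffusion after the loss reaches zero, and *Beyond Chance* (2026) links update noise to forgetting in RLVR experiments. Our comparison argument adapts that of Tanaka (1979) for reflected processes. Our contributions are the exact threshold, the limit law at the threshold, and the analysis of baselines computed from the training rewards themselves.

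## 2 Preliminaries: RLVR with a Reasoning Trace

Let $\mathcal X$ be a set of $m$ prompts and let $\theta\in\mathbb R^d$. A completion consists of an answer $Y^a$, which the verifier checks, and a trace $Y^r$, which it does not. In whatever order they are generated,
$$\pi_\theta(Y^a,Y^r\mid x)=\pi_\theta(Y^a\mid x)\,\pi_\theta(Y^r\mid x,Y^a).$$
The policy score splits accordingly as $S^a+S^r$. We do not assume that the answer and the trace are independent.

Each prompt in a nonempty set $\mathcal X_1$ has one correct answer $y^*(x)$ of $H$ tokens from a finite vocabulary. The reward $Z$ is the indicator of that answer. The remaining prompts, if any, form a set $\mathcal X_0$. They produce no answer, so $Z=0$ and $S^a=0$. Write $V^\theta(x)=\mathbb E(Z\mid x)$ and $J(\theta)=m^{-1}\sum_xV^\theta(x)$.

Iteration $i\ge0$ draws $B$ prompts and $G$ independent completions of each, indexed jointly by $j$. From a fixed $\theta_0$, it sets
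$$\theta_{i+1}=\theta_i+\frac{\eta_i}{BG}\sum_{j=1}^{BG}A_{ij}(S^a_{ij}+S^r_{ij}),\qquad A_{ij}=Z_{ij}-b_{ij}.$$
Let $V_{ij}$ be the value of the corresponding prompt at $\theta_i$, and put
$$\tau_t=\sum_{i<t}\eta_i,\qquad \ell_t=\log(1+\tau_t).$$

## 3 Baselines and Kernelized Advantage Estimation

The oracle uses $b_{ij}=V_{ij}$, and REINFORCE uses $b_{ij}=0$. GRPO, for $G\ge2$, uses the mean of the other rewards in the group, without standardization. REINFORCE++ uses the mean of all other rewards in the iteration.

For KAE, let $K\ge0$ be Lipschitz on $[0,1]$ and zero elsewhere, with $\int K=1$. Take the bandwidth $h_i=hi^{-\alpha}$ with $h>0$ and $0<\alpha\le1$. The window length is $w_i=ih_i$. At iteration $i\ge1$, every other reward of the same prompt from an iteration $l\le i$ receives weight $k_{il}=K((i-l)/w_i)$. At iteration $0$ the baseline is zero. There are two ways to scale the weighted sum.

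1. **Normalized KAE** divides by the sum of the weights. If that sum is zero, it uses the prompt's latest reward from an earlier iteration, or zero if there is none.
2. **Unnormalized KAE** divides by $h_iGn_i(x)+(G-1)K(0)$, where $n_i(x)$ counts earlier visits to $x$. At a first visit it uses the GRPO baseline, or zero if $G=1$. We truncate it at $2$ to keep it bounded.

Gong et al. (2026) analyze the second scaling and recommend a bandwidth of the order given by $\alpha=1/3$. Their implementation uses the first, Nadaraya–Watson, scaling for its small-sample performance.

## 4 Theoretical Results

**Summary.** The margins of the oracle grow like $\ell_t$. Baseline errors add a random walk whose variance is the quantity $E_t$ defined in (1). The learned policy is determined by comparing $E_t$ with $\ell_t^2$.

**Assumption 1 (Separable log-linear answers).** For $x\in\mathcal X_1$, the marginal law of the answer satisfies $\pi_\theta(y_k\mid x,y_{<k})\propto\exp\{\theta\cdot\psi(x,y_{<k},y_k)\}$. Let $\mathcal U$ be the nonempty family of vectors
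$$u=\psi(x,y^*_{<k},y^*_k)-\psi(x,y^*_{<k},y),\qquad x\in\mathcal X_1,\ k\le H,\ y\ne y_k^*.$$
Put $\mathcal C_c=\{z:z\cdot u\ge c\text{ for all }u\in\mathcal U\}$. The set $\mathcal C_1$ is nonempty.

**Assumption 2 (Trace score).** Given $(x,Y^a)$, the score $S^r$ has mean zero. Uniformly in $(\theta,x,Y^a)$,
$$\mathcal I:=\mathbb E(\|S^r\|^2\mid x,Y^a)\le C,\qquad \mathbb E(\|S^r\|^2e^{\|S^r\|}\mid x,Y^a)\le C\mathcal I .$$

**Assumption 3 (Algorithm).** Each minibatch is a uniform $B$-subset of $\mathcal X$, independent of the past. The baseline $b_{ij}$ is a uniformly bounded function of the past, the current minibatch and the current rewards other than $Z_{ij}$. The learning rates are deterministic, positive and nonincreasing, and $\tau_t\to\infty$.

Assumption 2 holds for every trace policy with bounded score, whether or not it is log-linear. Assumption 3 covers all baselines in Section 3 and allows any constant learning rate.

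Let $\bar\theta$ be the point of $\mathcal C_1$ with the smallest norm, that is, the maximum-margin solution. Training *succeeds* on the event
$$\mathcal S=\{\theta_t\in\mathcal C_0\text{ for all large }t\}.$$
We say that a baseline has the **oracle property** if $\mathbb P(\mathcal S)>0$ and, conditionally on $\mathcal S$,
$$\max_{i\le t}\|\theta_i-\ell_i\bar\theta\|/\ell_t\to0\quad\text{in probability}.$$
Its cumulative error is
$$E_t=\sum_{i<t}\sum_j\Big(\frac{\eta_i}{BG}\Big)^2\mathcal I_{ij}\,(b_{ij}-V_{ij})^2.\tag{1}$$

**Theorem 1 (Threshold for the oracle property).** *Suppose Assumptions 1–3 hold and $\mathbb P(\mathcal S)>0$. The baseline has the oracle property if and only if $E_t/\ell_t^2\to0$ in probability conditionally on $\mathcal S$.*

The oracle has $E_t=0$, which justifies the terminology. Suppose the learning rate is constant and $\mathcal I$ is bounded away from zero. Squared baseline errors of order $1/i$ then pass the test. Those of order $(\log i)/i$ or larger fail it. In particular, the nonparametric MSE rate $i^{-2/3}$ does not suffice.

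**Corollary 1 (REINFORCE with softmax tokens).** *Suppose Assumptions 1–3 hold with a constant learning rate. Suppose that, given any prompt and answer, the first trace token is binary with log-odds $\theta\cdot g$, where $g\ne0$ and $|\bar\theta\cdot g|<1$. Then REINFORCE does not have the oracle property.*

**Remark 1.** Suppose $\mathcal I$ is bounded away from zero and $\eta_i\propto(1+i)^{-\beta}$ with $0\le\beta\le1$. On $\mathcal S$, REINFORCE has $E_t\asymp\sum_{i<t}\eta_i^2$, so it passes the test exactly when $\beta\ge1/2$. Under the oracle property, the failure probability on $\mathcal X_1$ is $\tau_t^{-1+o_P(1)}$. Passing therefore limits REINFORCE to the rate $t^{-1/2+o_P(1)}$, whereas a constant learning rate gives $t^{-1+o_P(1)}$. Under the $1/i$ schedule of Gong et al. (2026), every bounded baseline passes.

We next describe what is learned when the test fails.

**Assumption 4 (Gaussian trace).** Given $(x,Y^a)$, $S^r\sim N(0,\sigma^2I_d)$ for a constant $\sigma>0$.

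This holds, for example, if $Y^r\sim N(\sigma\theta+\mu(x,Y^a),I_d)$. It idealizes a long trace whose score sums many small token scores.

**Theorem 2 (Limit law of the policy).** *Suppose Assumptions 1–4 hold and $\mathbb P(\mathcal S)>0$. Let $v_t$ be deterministic with $\ell_t/\sqrt{v_t}\to\kappa\in[0,\infty)$. Suppose $E_t/(dv_t)\to1$ in probability conditionally on $\mathcal S$. Then, conditionally on $\mathcal S$,*
$$\theta_t/\sqrt{v_t}\ \Longrightarrow\ N(0,I_d)\text{ conditioned on }\mathcal C_\kappa .$$

Thus the parameter behaves like a draw from $N(0,v_tI_d)$, conditioned on all training margins being at least $\ell_t$. For $\kappa=0$, its direction is uniform among those that solve the training prompts. As $\kappa\to\infty$, the direction concentrates at that of $\bar\theta$.

**Theorem 3 (The two versions of KAE).** *Suppose Assumptions 1–3 hold.*

*(i) Normalized KAE with any $G\ge1$, and GRPO, satisfy $E_t=O_P(\ell_t)$ on $\mathcal S$. They have the oracle property whenever $\mathbb P(\mathcal S)>0$.*

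*(ii) Suppose also that Assumption 4 holds, $\eta_i\equiv\eta$, $B<m$ and $\alpha<1$. Unnormalized KAE satisfies $E_t/(dv_t)\to1$ in probability on $\mathcal S$, where*
$$v_t=\frac{\sigma^2\eta^2|\mathcal X_1|(1-B/m)\int K^2}{B^2Gh\alpha}\,t^\alpha .$$
*It does not have the oracle property. If $\mathbb P(\mathcal S)>0$, Theorem 2 applies with $\kappa=0$.*

Part (i) needs no bandwidth tuning, and a fixed window suffices. The reason is that normalized weights reproduce a constant reward exactly, so their errors can be charged to observed failures. Unnormalized weights fluctuate with the visit times even after a prompt is solved.

Finally, we give conditions for success.

**Assumption 5 (Successful gradient flow).** Along the flow $\dot\theta=\nabla J(\theta)$ from $\theta_0$, every margin $\theta\cdot u$ tends to infinity.

This holds for every $\theta_0$ if $u\cdot u'>0$ for all $u,u'\in\mathcal U$; see the proof of Corollary 2.

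**Proposition 1 (Success of training).** *Suppose Assumptions 1–3 and 5 hold for a sequence of runs with $\eta_0\to0$ and a common bound on the baselines. Let the deterministic horizon $T\le\infty$ depend on the run. Assume one of the following.*

*(i) The learning rate is constant, and the baseline is normalized KAE or GRPO.*

*(ii) $|b_{ij}-V_{ij}|\le\varepsilon_i$ for deterministic $\varepsilon_i$, and $\sum_{i<T}\eta_i^{r+2}\varepsilon_i^{2r+2}\to0$ for some fixed $r\ge1$.*

*Then for each $\delta>0$ there is $\tau^*$ such that*
$$\liminf\ \mathbb P(\theta_i\in\mathcal C_0\text{ for all }i\le T\text{ with }\tau_i\ge\tau^*)\ge1-\delta.$$
*In particular, $\mathbb P(\mathcal S)\to1$ if $T=\infty$.*

Under Assumptions 1–5, every $\kappa>0$ in Theorem 2 therefore occurs. Take a small constant $\eta$ and $b_{ij}=V_{ij}+\varepsilon_i$, where
$$\varepsilon_i^2=\min\Big\{1,\frac{2BG\log(i+2)}{\kappa^2\sigma^2\eta^2(i+2)}\Big\}.$$
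Then $E_t/d\sim\ell_t^2/\kappa^2$, and the sum in (ii) with $r=1$ is $O(\eta\log(1/\eta))$.

## 5 The Rise and Fall of Test Accuracy

We now follow each method over long horizons at a small constant learning rate. Assign to each an exponent $\nu^*$.

| Baseline | $\nu^*$ |
|---|---|
| REINFORCE | $2$ |
| REINFORCE++, with $B\ge2$ and $\mathcal X_0\neq\emptyset$ | $2$ |
| Unnormalized KAE, with $B<m$ and $\alpha<1$ | $2/\alpha$ |
| Normalized KAE, GRPO and the oracle | $\infty$ |

**Theorem 4 (Duration of the oracle phase).** *Suppose Assumptions 1–5 hold with $\eta_i\equiv\eta$. Fix $1<\nu<\infty$, set $t=\lfloor\eta^{-\nu}\rfloor$, and let $\eta\to0$.*

*(i) If $\nu\le\nu^*$, then $\theta_t/\|\theta_t\|\to\bar\theta/\|\bar\theta\|$ in probability.*

*(ii) If $\nu>\nu^*$, then $\theta_t/\|\theta_t\|$ converges in law to the uniform distribution on the unit vectors in $\mathcal C_0$.*

*In both cases, $\|\theta_t\|\to\infty$ and $V^{\theta_t}(x)\to1$ in probability for every $x\in\mathcal X_1$.*

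**Corollary 2 (Test accuracy).** *Suppose Assumptions 1–4 hold and answers are single binary tokens. Consider a test prompt that is answered correctly with log-odds $\theta\cdot u_0$. Suppose $u_0$ and the members of $\mathcal U$ are unit vectors with pairwise inner products in $(0,\gamma]$. In the limit of Theorem 4, the expected test accuracy tends to $1$ if $\nu\le\nu^*$. If $\nu>\nu^*$, it tends to a number that approaches $1/2$ as $\gamma\to0$ with $m$ fixed. For $\mathcal U=\{u\}$, this number is $1-\arccos(u\cdot u_0)/\pi$.*

The last case includes the one-shot regime of Wang et al. (2025). Take $\theta_0=0$, $B=G=1$ and $u\cdot u_0=0.1$. The test accuracy of REINFORCE starts at $0.5$, rises to $1$, and falls to about $0.53$. That of normalized KAE rises to $1$ and remains there at every polynomial horizon. The two methods have the same expected update and use the same number of completions. Within this model, the decline is therefore caused by gradient variance, as Gong et al. (2026) conjectured for their experiments.

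## 6 Conclusion

For separable log-linear answers and successful training, a baseline reproduces the oracle's path exactly when $E_t=o_P(\ell_t^2)$. Normalized kernel smoothing meets this requirement with one completion per prompt, while consistency alone does not.

The results concern plain stochastic gradient ascent with independent minibatches, fixed dimension and finitely many prompts. The explicit limit laws require Gaussian traces. We have not treated adaptive optimizers, repeated minibatches or nonlinear answer models, and we have not tested whether this mechanism dominates in language models.

# Appendices

## A.1 Proofs

The lemmas used below are proved in Section A.2.

**Conventions.** Each argument has a horizon $T$ and a deterministic scale $s\to\infty$. The learning rates may change with $s$, provided $\eta_0$ stays bounded. Fix $\tau^*>0$, let $i_0$ be the first index with $\tau_{i_0}\ge\tau^*$, and put
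$$\mathcal S^*=\{\theta_i\in\mathcal C_0\text{ for }i_0\le i\le T\}.$$
Except in Lemma 1 and the proof of Proposition 1, $O_P$ and $o_P$ are understood on $\mathcal S^*$, intersected with any event on which the hypotheses are assumed. Since $\mathbb P(\mathcal S\setminus\mathcal S^*)\to0$ as $\tau^*\to\infty$, uniformly in $T$, it suffices to treat fixed $\tau^*$. Constants may depend on $\tau^*$, but not on time or on the learning rates. For a process $M$, write $M^*_t=\max_{i\le t}\|M_i\|$ and $\Delta M_i=M_{i+1}-M_i$.

**The drift.** Let $\rho=\max_u\|u\|$ and define
$$\Lambda(\theta)=\sum_ue^{-\theta\cdot u},\qquad f(\theta)=\sum_{x\in\mathcal X_1}(1-V^\theta(x)).$$
Differentiation gives $\nabla J=\sum_u\omega_u u$, where $\omega_u=m^{-1}V^\theta(x)\pi_\theta(y\mid x,y^*_{<k})$ for the vector indexed by $(x,k,y)$. Hence
$$0<\omega_u\le\min(1,e^{-\theta\cdot u}),\qquad \omega_u\ge ce^{-\theta\cdot u}\ \text{on }\mathcal C_0,\qquad f\le\Lambda.\tag{A.1}$$
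The answer score is bounded, and on the correct answer its norm is at most $\rho H(1-V^\theta(x))$. Thus $\mathbb E(\|S^a\|^2\mid x)\le Cf(\theta)$. Write $f_i=f(\theta_i)$ and $\Lambda_i=\Lambda(\theta_i)$.

**The decomposition.** Write $\theta_t=\xi_t+P_t$, where
$$P_t=\sum_{i<t}\eta_i\nabla J(\theta_i),\qquad \xi_t=\theta_0+M_t+N_t,\qquad M_t=\sum_{i<t}\sum_j\frac{\eta_i}{BG}A_{ij}S^r_{ij}.$$
The remainder $N$ collects the centered answer scores. Each baseline is conditionally independent of its own completion, so $N$ is a martingale with $\langle N\rangle_t\le C\sum_{i<t}\eta_i^2f_i$. Here $\langle\cdot\rangle$ sums the conditional second moments of the increments.

If the answers of each iteration are revealed before its traces, $M$ is a martingale with
$$\langle M\rangle_t=Q_t:=\sum_{i<t}\sum_j\Big(\frac{\eta_i}{BG}\Big)^2\mathcal I_{ij}A_{ij}^2.$$
The increments of $Q$ and $E$ are bounded. Finally, put $L_t=\sum_{i<t}\eta_i\sum_u\omega_u(\theta_i)$. Let $D_i$ count the failed completions on $\mathcal X_1$ at iteration $i$.

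### A.1.1 Proof of Theorem 1

**Sufficiency.** Take $T=t$ and $s=\ell_t$. Lemma 3 gives $L_t=O_P(s)$, $N_t^*=o_P(s)$ and $Q_t=o_P(s^2)$. By Lemma 1,
$$M_t^*\le Q_t/(\delta s)+\delta s\,O_P(1),$$
where the $O_P(1)$ bound is uniform in $\delta>0$. Hence $\xi_t^*=o_P(s)$. Lemma 4 now gives $\max_{i\le t}\operatorname{dist}(\theta_i,\mathcal C_{\ell_i})=o_P(s)$.

Apply Lemma 5 with $\Gamma_i=\ell_i\bar\theta$ and $\gamma_i=\|\Delta\Gamma_i\|$. For $X_i=\xi_i+\ell_i\bar\theta$, we have $X_i\cdot u\ge\ell_{i+1}-\eta_0-\rho\xi_t^*$. Minimality of $\bar\theta$ implies $z\cdot\bar\theta\ge\ell_i\|\bar\theta\|^2$ for every $z\in\mathcal C_{\ell_i}$. Therefore
$$(X_i-\theta_i)\cdot\bar\theta\le\|\bar\theta\|\{\xi_t^*+\operatorname{dist}(\theta_i,\mathcal C_{\ell_i})\}.$$
The hypotheses of Lemma 5 hold with $\varepsilon=o_P(s)$ and $\sum\gamma_i=O(s)$. Its conclusion gives the oracle property.

**Necessity.** Suppose the oracle property holds. Fix $\delta>0$, put $s=\ell_t$, and work on $\mathcal A_t=\{E_t\ge\delta^2s^2\}$. Let $T\le t$ be the first index with $E_T\ge\delta^2s^2$. Lemma 3 gives
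$$L_T=O_P(s),\qquad N_T^*=o_P(s),\qquad Q_T=\delta^2s^2+o_P(s^2).$$
Uniformly for $i\le T$, the martingale $M_i$ is therefore within $o_P(s)$ of $\ell_i\bar\theta-P_i$. The latter sequence has total variation $O_P(s)$.

Fix an integer $k$ and put $q=\delta^2s^2/(2k)$. Let $T_l$ be the first index with $Q_{T_l}\ge lq$, for $0\le l\le k$. To make these stopping times finite everywhere, continue $M$ after time $t$ with independent signs in one coordinate. Put $\Xi_l=M_{T_l}-M_{T_{l-1}}$. On $\mathcal A_t$,
$$\sum_{l\le k}\|\Xi_l\|\le O_P(s)+k\,o_P(s),\tag{A.2}$$
and the $O_P(s)$ term does not depend on $k$.

Given the past at $T_{l-1}$, the second moment of $\|\Xi_l\|$ is $q+O(1)$. Assumption 2 bounds the conditional fourth moment of $\|\Delta M_i\|$ by $C\Delta Q_i$. Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that a martingale started at zero satisfies $\mathbb E\|M_n\|^4\le C(\mathbb E\langle M\rangle_n^2+\sum_{i<n}\mathbb E\|\Delta M_i\|^4)$. The conditional fourth moment of $\|\Xi_l\|$ is thus at most $Cq^2$ for large $t$.

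By the Paley–Zygmund inequality, $\|\Xi_l\|\ge\sqrt q/2$ with conditional probability at least $c$. Azuma's inequality then gives $\sum_l\|\Xi_l\|\ge c\delta\sqrt k\,s$ with probability at least $1-e^{-ck}$. Compare this with (A.2), and let first $t$ and then $k$ tend to infinity. We obtain $\mathbb P(\mathcal A_t\cap\mathcal S)\to0$. ∎

### A.1.2 Proof of Corollary 1

The score of the first trace token is orthogonal to the rest of the trace score, so $\mathcal I\ge ce^{-|\theta\cdot g|}$. Suppose the oracle property holds. Since $\ell_t=\log t+O(1)$, we have $\mathcal I_{ij}\ge t^{-|\bar\theta\cdot g|-o_P(1)}$ uniformly for $i\le t$.

A positive fraction of completions belong to $\mathcal X_1$, and their values are bounded below on $\mathcal C_0$. Hence $E_t\ge t^{1-|\bar\theta\cdot g|-o_P(1)}$. This contradicts Theorem 1. ∎

### A.1.3 Proof of Theorem 2

Take $T=t$, $s=\sqrt{v_t}$ and $q_i=Q_i/d$. Lemma 3 gives $L_t=O_P(s)$, $N_t^*=o_P(s)$ and $q_t/s^2\to1$ in probability.

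**Step 1: Embedding.** Given the past and the current prompts and answers, $\Delta M_i\sim N(0,\Delta q_iI_d)$. We may therefore construct the run from a standard Brownian motion $W$ and independent auxiliary variables so that $M_i=W(q_i)$. At each iteration, draw the prompts and answers from the auxiliary variables. Read $\Delta M_i$ from $W$, and then draw the traces conditionally on this sum. The strong Markov property shows that the run has the correct law.

**Step 2: Margins.** We claim that
$$\max_{i\le t}|\kappa\sqrt{q_i}-\ell_i|=o_P(s),\qquad \max_{i\le t}\operatorname{dist}(\theta_i,\mathcal C_{\ell_i})=o_P(s).\tag{A.3}$$
If $\kappa=0$, then $\ell_t=o(s)$, and both claims follow using (A.7) below.

If $\kappa>0$, then $E_i/(d\ell_i^2)\to\kappa^{-2}$ in probability. Apply this on a finite grid of values of $\ell_i/\ell_t$, use monotonicity of $E_i$, and refine the grid. Together with Lemma 3, this gives the first claim. It follows that $q_k-q_l=o_P(s^2)$ uniformly over $l\le k\le t$ with $\ell_k-\ell_l\le1$. Brownian scaling and uniform continuity then verify the hypothesis of Lemma 4, which gives the second claim.

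**Step 3: A reference process.** Consider the reflected equation
$$dU(a)=-\tfrac12U(a)\,da+d\widetilde W(a)+d\Phi(a),\qquad U(a)\in\mathcal C_\kappa,\quad a\ge0.$$
Here $\widetilde W(a)=\int_1^{e^a}q^{-1/2}dW(q)$ is a standard Brownian motion. The process $\Phi$ is continuous, has locally finite variation $|\Phi|$, and acts along inward normals. Thus $(z-U)\cdot d\Phi\ge0$ for all $z\in\mathcal C_\kappa$.

On a closed convex set with nonempty interior, this equation has a unique strong solution (Tanaka, 1979). The standard Gaussian conditioned on the set is invariant (see Lehec, 2023). Draw $U(0)$ from this law, independently of $W$, so that $U$ is stationary.

Choose a ball in $\mathcal C_\kappa$ with center $z$ and radius $r_0$. Then $(z-U)\cdot d\Phi\ge r_0\,d|\Phi|$. Itô's formula for $\|U-z\|^2$ gives $\mathbb E|\Phi|([a,a+1])\le C$.

Set $\Gamma(q)=\int_0^{\log q}e^{a/2}d\Phi(a)$ for $q\ge1$, and $\Gamma(q)=0$ otherwise. Define
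$$X(q)=U(0)+W(q)-W(1)+\Gamma(q).$$
For $q\ge1$, Itô's formula gives $X(q)=\sqrt q\,U(\log q)\in\mathcal C_{\kappa\sqrt q}$. Moreover, $(z-X(q))\cdot d\Gamma(q)\ge0$ for all $z\in\mathcal C_{\kappa\sqrt q}$, and $\mathbb E|\Gamma|([0,q])\le C\sqrt q$.

Put $\gamma_i=|\Gamma|([q_i,q_{i+1}])$. Then $\sum_{i<t}\gamma_i=O_P(s)$. We also have $\max_{i<t}\gamma_i=o_P(s)$. Indeed, the expected variation on $[0,\delta s^2]$ is at most $C\sqrt\delta\,s$. By stationarity, the continuous process $|\Gamma|([\delta s^2,rs^2])/s$, for $r\in[\delta,2]$, has a law independent of large $s$. The claim follows because $\Delta q_i\le C$ and $\delta$ is arbitrary.

**Step 4: Comparison.** Apply Lemma 5 with $\Gamma_i=\Gamma(q_i)$. Uniformly over $i<t$ and $q\in[q_i,q_{i+1}]$, the point $X_i=\xi_i+\Gamma_i$ is within $o_P(s)$ of $X(q)$. By (A.3), $X_i\cdot u\ge\ell_{i+1}-o_P(s)$.

Let $z$ be the point of $\mathcal C_{\kappa\sqrt q}$ nearest to $\theta_i$. Adding $c\bar\theta$ raises every margin by at least $c$, so (A.3) gives $\|z-\theta_i\|=o_P(s)$ uniformly. Since $(X(q)-z)\cdot d\Gamma(q)\le0$,
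$$(X_i-\theta_i)\cdot d\Gamma(q)\le\{\|X_i-X(q)\|+\|z-\theta_i\|\}\,d|\Gamma|(q).$$
Integration verifies the remaining hypothesis of Lemma 5 with $\varepsilon=o_P(s)$. Using stationarity and continuity of $U$, we conclude that
$$\theta_t/s=X(q_t)/s+o_P(1)=U(\log v_t)+o_P(1).\tag{A.4}$$

**Step 5: Conditioning.** Let $U'$ solve the same equation, started from a fixed point at time $a_0$. The normal condition gives
$$\|U(a)-U'(a)\|\le e^{-(a-a_0)/2}\|U(a_0)-U'(a_0)\|.$$
The process $U'$ is independent of the auxiliary variables and of $W$ on $[0,e^{a_0}]$. Every event, including $\mathcal S$, can be approximated in probability by events determined by these variables as $a_0\to\infty$. Thus the law of $U(a)$ given $\mathcal S$ tends to the invariant law. Together with (A.4), this proves the theorem. ∎

### A.1.4 Proof of Theorem 3

Put $p=B/m$, and let $I_l(x)$ indicate that $x$ is sampled at iteration $l$. For fixed $x$, these are independent Bernoulli variables with mean $p$. If $\alpha<1$, then $\sum_{l<i}k_{il}=w_i+O(1)$. Hoeffding's inequality and the Borel–Cantelli lemma give, almost surely,
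$$\sum_{l<i}k_{il}I_l(x)\sim pw_i,\qquad n_i(x)=pi+O(\sqrt{i\log i}).\tag{A.5}$$

**Part (i).** Call the total weight that a reward receives across all baselines its *load*. For GRPO the load is $1$. For normalized KAE with $\alpha=1$, it is at most $G(h+2)$.

Now let $\alpha<1$. For large $l$, a reward from iteration $l$ is used in at most $2w_l+1$ iterations. By (A.5), each of its normalized weights is at most $C/w_l$. Each of the finitely many earlier rewards is used finitely often. In all cases, the loads are bounded by a finite random variable that depends only on the minibatches.

On $\mathcal X_0$ the advantage is zero. On $\mathcal X_1$, we have $A^2\le(1-Z)+(1-b)$. Except possibly at a first visit, $1-b$ is a weighted average of failure indicators. Since the learning rates are nonincreasing,
$$\sum_{i<t}\sum_j\eta_i^2A_{ij}^2\le C_0\Big(\eta_0^2+\sum_{i<t}\eta_i^2D_i\Big)\quad\text{for all }t.\tag{A.6}$$
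Here $C_0<\infty$ depends only on the minibatches.

Combine this with $(b-V)^2\le2A^2+2(Z-V)^2$ and the first assertion of Lemma 3. We obtain $E_t\le O_P(1)(1+L_t)$. The second assertion, with $s=\ell_t$, gives $L_t=O_P(\ell_t)$. Hence $E_t=O_P(\ell_t)$, and Theorem 1 applies.

**Part (ii).** The error is zero on $\mathcal X_0$. For $x\in\mathcal X_1$, let $b_i^\circ(x)$ be the untruncated estimator with all rewards replaced by $1$. By (A.5), $b_i^\circ(x)\to1$, so the truncation is eventually inactive. More precisely,
$$b_i^\circ(x)-1=\frac{\sum_{l<i}k_{il}I_l(x)-h_in_i(x)}{h_in_i(x)+O(1)}=(1+o(1))\zeta_i+O\Big(\frac1{w_i}+\sqrt{\frac{\log i}{i}}\Big),$$
where $\zeta_i=(pw_i)^{-1}\sum_{l<i}k_{il}(I_l(x)-p)$. The squares of the last term sum to $o(t^\alpha)$.

Independence gives $\mathbb E[I_i(x)\zeta_i^2]\sim(1-p)w_i^{-1}\int K^2$ and $\mathbb E\zeta_i^4=O(w_i^{-2})$. The variables $I_i(x)\zeta_i^2$ and $I_l(x)\zeta_l^2$ are independent if $l<i-w_i$. The variance of their sum is therefore $O(\sum_{i<t}w_i^{-1})=O(t^\alpha)$. By Chebyshev's inequality,
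$$\sum_{i<t}I_i(x)(b_i^\circ(x)-1)^2=(1+o_P(1))\frac{(1-p)\int K^2}{h\alpha}\,t^\alpha.$$

The difference $b^\circ-b$ is eventually a weighted sum of failure indicators with total weight at most $2$. By (A.5), its loads are bounded as in part (i). The Cauchy–Schwarz inequality gives $\sum_{i<t}\sum_j(b^\circ-b)^2\le O_P(1)(1+\sum_{i<t}D_i)$.

Now write $b-V=(b^\circ-1)-(b^\circ-b)+(1-V)$ and recall that $\mathcal I=\sigma^2d$. The triangle inequality and Lemma 3 yield
$$\sqrt{E_t}=\sqrt{dv_t}\,(1+o_P(1))+O_P(\sqrt{1+L_t}).\tag{$*$}$$
This estimate is uniform over bounded $\eta$. Lemma 3 with $s=\sqrt{v_t}$ gives $L_t=O_P(\sqrt{v_t})$, so $E_t/(dv_t)\to1$. Theorems 1 and 2 give the remaining claims. ∎

### A.1.5 Proof of Proposition 1

The formula for $\omega_u$ gives $(1-2\Lambda)e^{-\theta\cdot u}\le m\omega_u\le e^{-\theta\cdot u}$. Hence $\|m\nabla J+\nabla\Lambda\|\le2\rho\Lambda^2$. Also $\Lambda/\|\bar\theta\|\le\|\nabla\Lambda\|\le\rho\Lambda$. There is thus a constant $\lambda_0\le1$ such that $\nabla\Lambda\cdot\nabla J\le-c\Lambda^2$ whenever $\Lambda\le\lambda_0$. This region lies in $\mathcal C_0$.

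Assume $\delta<1$. Choose $\tau^*$ so that the gradient flow has $\Lambda<\delta\lambda_0/e$ at time $\tau^*$. The gradient is bounded and Lipschitz, and $\langle M\rangle_{i_0}+\langle N\rangle_{i_0}=O(\eta_0)$. Doob's and Gronwall's inequalities give $\mathbb P(\Lambda_{i_0}\le\delta\lambda_0/e)\to1$. On this event, stop the run at the first later time with $\Lambda>\lambda_0$.

The Hessian of $\Lambda^r$ has norm at most $r^2\rho^2\Lambda^r$, and $\Lambda(\theta+z)\le\Lambda(\theta)e^{\rho\|z\|}$. Let $a_i=\mathbb E(\sum_jA_{ij}^2\mid\text{past})$. For small $\eta_0$, Taylor's theorem and Assumption 2 give, before stopping,
$$\mathbb E(\Lambda_{i+1}^r\mid\text{past})\le\Lambda_i^r(1-c\eta_i\Lambda_i+C\eta_i^2a_i).$$

**Case (ii).** Here $a_i\le C(\Lambda_i+\varepsilon_i^2)$. For small $\eta_0$, the drift of $\Lambda_i^r$ is at most
$$\Lambda_i^r(-c\eta_i\Lambda_i/2+C\eta_i^2\varepsilon_i^2)\le C'\eta_i^{r+2}\varepsilon_i^{2r+2}.$$
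By optional stopping, the run stops by time $T$ with probability at most $\delta+o(1)$.

**Case (i).** Take $r=1$. The stopped process
$$\Lambda_t\exp\Big\{\sum_{i_0\le i<t}(c\eta\Lambda_i-C\eta^2a_i)\Big\}$$
is a nonnegative supermartingale. Inequality (A.6) holds on every path. Combined with Lemma 1(ii), it gives $\sum_{i<t}a_i\le O_P(1)(1+\sum_{i<t}f_i)$ uniformly in $t$.

Since $f_i\le\min(m,\Lambda_i)$ and $i_0=O(1/\eta)$, the exponent is at least $-1$ for all $t$ with probability tending to one. The maximal inequality for nonnegative supermartingales bounds the probability of stopping by $\delta+o(1)$. ∎

### A.1.6 Proof of Theorem 4

Apply Proposition 1(ii) with $T=t$, $\varepsilon_i=2$ and $r>\max(1,\nu-2)$. The event $\mathcal S^*$ then has limiting probability arbitrarily close to one. Note that $\ell_t\sim(\nu-1)\log(1/\eta)$.

For the oracle, $E_t=0$. For normalized KAE and GRPO, the proof of Theorem 3(i) gives $E_t=O_P(\ell_t)$. For unnormalized KAE, $(*)$ holds with $v_t=c\eta^2t^\alpha$.

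For REINFORCE and REINFORCE++, replace every reward and value in (1) by the indicator that its prompt lies in $\mathcal X_1$. By Lemma 3, this changes $\sqrt{E_t}$ by $O_P(\sqrt{1+L_t})$. The new error is $\eta^2$ times a sum of bounded i.i.d. variables. Their mean is positive for REINFORCE. It is positive for REINFORCE++ because a minibatch can contain both kinds of prompt. Hence $(*)$ holds with $v_t=c\eta^2t$.

For these last three baselines, $\nu\le\nu^*$ implies $v_t=O(1)$. Lemma 3 with $s=\ell_t$ then gives $E_t=O_P(\ell_t)$. So in every case of part (i), the sufficiency proof of Theorem 1 yields $\theta_t/\ell_t\to\bar\theta$ in probability.

If $\nu>\nu^*$, then $\ell_t=o(\sqrt{v_t})$, and Lemma 3 gives $E_t/(dv_t)\to1$. Steps 1–4 of the proof of Theorem 2 apply with $\kappa=0$. Thus $\theta_t/\sqrt{v_t}$ converges in law to a standard Gaussian conditioned on the cone $\mathcal C_0$. Its direction is uniform.

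Both limits lie in the interior of $\mathcal C_0$ almost surely, and both scales diverge. This proves the last assertion. ∎

### A.1.7 Proof of Corollary 2

When all inner products in $\mathcal U$ are positive, every margin increases along the flow at rate at least $c\sum_u\omega_u$. If this sum were integrable, the flow would be bounded. The sum would then be bounded below, a contradiction. So Assumption 5 holds.

The optimality conditions make $\bar\theta$ a nonzero nonnegative combination of the vectors $u$. Hence $\bar\theta\cdot u_0>0$, and the accuracy tends to $1$ for $\nu\le\nu^*$.

For $\nu>\nu^*$, the limit is $\mathbb P(g\cdot u_0>0\mid g\in\mathcal C_0)$ with $g\sim N(0,I_d)$. This is a ratio of Gaussian orthant probabilities. It tends to $1/2$ as the Gram matrix tends to the identity. For $\mathcal U=\{u\}$, the numerator is $(\pi-\arccos(u\cdot u_0))/(2\pi)$ and the denominator is $1/2$. ∎

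## A.2 Lemmas

**Lemma 1 (Maximal inequalities).** *(i) Let $M$ be a square-integrable martingale in $\mathbb R^d$ with $M_0=0$. For $a,z>0$,*
$$\mathbb P(M_t^*\ge a\langle M\rangle_t+z/a\text{ for some }t)\le2d^2/z.$$
*(ii) Let $F_i$ be uniformly bounded nonnegative adapted variables, with conditional means $\bar F_i$ given the past. Uniformly in $t$, each of $\sum_{i<t}F_i$ and $\sum_{i<t}\bar F_i$ is at most twice the other plus $O_P(1)$.*

*Proof.* Dubins and Savage (1965) show that a real martingale started at zero ever reaches $a\langle M\rangle_t+b$ with probability at most $1/(1+ab)$. Apply this to both signs of each coordinate, with slope $a/\sqrt d$ and intercept $z/(a\sqrt d)$. This proves (i). For (ii), the martingale $\sum(F_i-\bar F_i)$ has predictable variation at most $C\sum\bar F_i$. Apply (i) with $a=1/(2C)$. ∎

**Lemma 2 (Size of the drift).** *On every path,*
$$\sum_{i<t}\sum_u\eta_i\omega_u(\theta_i)(\theta_i\cdot u-\ell_{i+1})^+\le|\mathcal U|\ell_t,\qquad L_t\le C(1+\ell_t+\xi_t^*).$$

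*Proof.* By (A.1) and $ze^{-z}\le1$, each summand is at most $\eta_i/(1+\tau_{i+1})\le\Delta\ell_i$. This proves the first bound. Expand $\|P_t\|^2$ in its increments and use $P_i=\theta_i-\xi_i$ to obtain
$$\|P_t\|^2\le2\ell_tL_t+2|\mathcal U|\ell_t+C(1+\xi_t^*)L_t.$$
Since $L_t\le\bar\theta\cdot P_t\le\|\bar\theta\|\|P_t\|$, the second bound follows. ∎

**Lemma 3 (Size of the noise).** *On $\mathcal S^*$, for a possibly random horizon $T$,*
$$\sum_{i<T}\eta_i^2\Big\{D_i+f_i+\sum_j(Z_{ij}-V_{ij})^2\Big\}\le CL_T+O_P(1).$$
*If also $\ell_T=O_P(s)$ and $E_T\le O_P(s^2)+O_P(1)L_T$, then*
$$L_T=O_P(s),\qquad N_T^*=o_P(s),\qquad\max_{i\le T}|\sqrt{Q_i}-\sqrt{E_i}|=O_P(\sqrt s).$$

*Proof.* By (A.1), $\sum_{i<T}\eta_if_i\le C(1+L_T)$ on $\mathcal S^*$. The conditional mean of $D_i$ is at most $Cf_i$, and $(Z-V)^2\le(1-Z)+(1-V)$ on $\mathcal X_1$. Lemma 1(ii) proves the first assertion.

The triangle inequality now gives $\max_{i\le T}|\sqrt{Q_i}-\sqrt{E_i}|^2\le CL_T+O_P(1)$. By Lemma 1(i), $N_T^*\le\delta L_T+O_P(1)$ for each $\delta>0$, and
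$$M_T^*\le Q_T/s+O_P(s)\le O_P(s)+o_P(1)L_T.$$
Insert these bounds into Lemma 2 and take $\delta$ small. This gives $L_T=O_P(s)$, and the other two claims follow. ∎

**Lemma 4 (Margins).** *Let $T=t$ and $s=\ell_t$. Suppose $L_t=O_P(s)$ and*
$$\varpi:=\max\{\|\xi_k-\xi_l\|:l\le k\le t,\ \ell_k-\ell_l\le1\}=o_P(s).$$
*Then $\max_{i\le t}\operatorname{dist}(\theta_i,\mathcal C_{\ell_i})=o_P(s)$.*

*Proof.* Doob's inequality gives $\max_{i<i_0}\|\theta_i\|=O_P(1)$. For later $i$, we have $\theta_i+\ell_i\bar\theta\in\mathcal C_{\ell_i}$ on $\mathcal S^*$. Thus, without using either hypothesis,
$$\operatorname{dist}(\theta_i,\mathcal C_{\ell_i})\le\ell_i\|\bar\theta\|+O_P(1)\quad\text{uniformly in }i\le t.\tag{A.7}$$
Fix $\delta>0$. This bound handles the indices with $\ell_i\le2\delta s$.

For any other $i$, consider the indices $l<i$ with $\ell_l\ge\ell_i-1$. For large $s$, they all exceed $i_0$, and their learning rates sum to at least $e^{\ell_i}/2$. If none has $\theta_l\in\mathcal C_{\ell_i-\delta s}$, then (A.1) gives $L_t\ge ce^{\delta s}$. This event does not depend on $i$, and its probability tends to zero.

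Otherwise, choose such an $l$ and put $z=\theta_l+\delta s\bar\theta\in\mathcal C_{\ell_i}$. For $l\le k\le i$, set
$$R_k=\theta_k-z-(\xi_k-\xi_l).$$
For $k<i$, we have $\Delta R_k=\Delta P_k$ and $R_k\cdot u\le(\theta_k\cdot u-\ell_{k+1})^++\rho\varpi$. Expanding the square and applying Lemma 2 gives
$$\|R_i\|^2\le\delta^2s^2\|\bar\theta\|^2+2|\mathcal U|s+C(1+\varpi)L_t.$$
Therefore $\|\theta_i-z\|\le\delta s\|\bar\theta\|+o_P(s)$ uniformly in $i$. Let $\delta\to0$. ∎

**Lemma 5 (Comparison).** *Let $\Gamma_0=0$ and $X_i=\xi_i+\Gamma_i$. Suppose that for all $i<T$ and $u\in\mathcal U$,*
$$\|\Delta\Gamma_i\|\le\gamma_i\le\varepsilon,\qquad X_i\cdot u\ge\ell_{i+1}-\varepsilon,\qquad (X_i-\theta_i)\cdot\Delta\Gamma_i\le\varepsilon\gamma_i.$$
*Then*
$$\max_{k\le T}\|\theta_k-X_k\|^2\le C\Big\{\ell_T+(1+\varepsilon)L_T+\varepsilon\sum_{i<T}\gamma_i\Big\}.$$

*Proof.* Since $\theta_i-X_i=P_i-\Gamma_i$,
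$$\|\theta_k-X_k\|^2=\sum_{i<k}\big\{2(\theta_i-X_i)\cdot\Delta P_i+2(X_i-\theta_i)\cdot\Delta\Gamma_i+\|\Delta P_i-\Delta\Gamma_i\|^2\big\}.$$
We have $(\theta_i-X_i)\cdot u\le(\theta_i\cdot u-\ell_{i+1})^++\varepsilon$. By Lemma 2, the first terms sum to at most $2|\mathcal U|\ell_T+2\varepsilon L_T$. The second terms sum to at most $2\varepsilon\sum\gamma_i$. The last terms sum to at most $CL_T+2\varepsilon\sum\gamma_i$. ∎
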